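# Vanishing Exploration Can Inflate the Hessian Rank in On-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate rank of the loss Hessian is a common indicator of Loss of Plasticity (LoP). For Proximal Policy Optimization with Gaussian policies, Grieco et al. bounded this rank by $nN$ as the standard deviation $\sigma$ vanishes, where $n$ is the action dimension and $N$ the batch size. We study how far this bound can be improved, for batches of independent samples and the Hessian at the policy that collected them. For any network and any advantage estimator of bounded kurtosis, we prove a lower bound on the singular values of the leading Hessian term. It decays half a power more slowly than the spectrum of the policy's weighted Gram matrix. The bound is sharp for one-hidden-layer ReLU policies with random weights, in a noisy quadratic bandit with states on the $D$-sphere. There, the rank at small $\sigma$ is bounded for $D=1$, grows polynomially but sublinearly for $D=2$, and has the largest possible order, $\min(N,\text{width})$, for $D\ge3$. In the last case, if only the hidden layer is trained or the batch is large enough, lowering $\sigma$ through an explicit threshold *raises* the rank from a constant to this maximal order.

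## 1 INTRODUCTION

Continuous control with reinforcement learning (RL) relies heavily on Proximal Policy Optimization (PPO) [2] with Gaussian policies. The standard deviation $\sigma$ of these policies often shrinks early in training [3]. Small values of $\sigma$ are known to make gradient estimates noisy [4, 5], but their effect on second-order quantities is less well understood.

Such quantities are central to the study of Loss of Plasticity (LoP), the declining ability of a trained network to fit new tasks [6]. Lewandowski et al. [7] attribute LoP to a fall in the approximate rank of the Hessian, which they estimate from per-sample gradients. Prakash et al. [8] connect a related spectral collapse to the tangent kernel through the Gauss–Newton approximation. Grieco et al. [1] link this line of work to exploration. Their Theorem 3.4, presented as a rank collapse, shows that the approximate rank of the PPO batch Hessian is at most $nN$ as $\sigma\to0$. It gives no lower bound, and does not compare the limit with the rank at larger $\sigma$.

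Both questions concern a sum of independent random matrices, a view of batch Hessians also taken in [9]. For such sums, there are two-sided estimates of the operator norm [10] and the nuclear norm [11], and tail bounds for ordered eigenvalues [12]. Intermediate singular values are classical for matrices with independent Gaussian entries [13]. Here we need lower bounds on intermediate singular values of an indefinite sum built from arbitrary Jacobians, and we know of no earlier bound of this kind.

**Contributions.** We consider independent samples and the Hessian at the sampling policy. We obtain:

- A lower bound on the singular values of the leading Hessian term, for every network and every advantage estimator of bounded kurtosis (Theorem 3.1).
- A lower bound on the approximate rank at small $\sigma$, under additional smoothness and non-degeneracy conditions (Theorem 3.2).
- A bandit with a random ReLU policy in which the bound of [1] improves to a constant for state dimension $D=1$, improves polynomially for $D=2$, and is optimal up to a constant for $D\ge3$ and width at least $N$ (Theorem 4.2).
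- In the same example, a threshold in $\sigma$ below which the rank rises from constant to maximal order. This needs $D\ge3$ and either a frozen output layer or a large batch (Theorem 4.3).

## 2 BACKGROUND

**Proximal Policy Optimization.** The policy draws $a\sim\mathcal N(\mu_\phi(s),\sigma^2I_n)$, with $\phi\in\mathbb R^d$. A batch consists of states $s_i$, actions $a_i=\mu_\phi(s_i)+\sigma\xi_i$ and advantage estimates $\hat A_i$, for $i\le N$. Let $J_i\in\mathbb R^{n\times d}$ be the Jacobian of $\mu_\phi(s_i)$. Let $H$ be the Hessian in $\phi$ of the batch-averaged clipped objective, evaluated at the sampling policy. All density ratios equal one there, so the decomposition of [1] becomes

$$
\sigma^2H=M+\sigma R,\qquad
M=\frac1N\sum_i\hat A_iJ_i^\top(\xi_i\xi_i^\top-I)J_i,\qquad
R=\frac1N\sum_i\hat A_i\sum_{l=1}^n\xi_i^{(l)}\nabla^2_\phi\mu^{(l)}_\phi(s_i).\tag{1}
$$

**Sampling assumption.** Given the states and parameters, we assume that the pairs $(\xi_i,\hat A_i)$ are independent, that $\xi_i\sim\mathcal N(0,I_n)$, and that

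$$
0<v_i^2:=\mathbb E\hat A_i^2<\infty,\qquad \mathbb E\hat A_i^4\le Kv_i^4.\tag{2}
$$

The estimate $\hat A_i$ may be biased and may depend on $\xi_i$ in any way. Independence holds for the i.i.d. batches of [1, Theorem 3.1]. We write $Z=M-\mathbb E[M\mid\text{states, parameters}]$.

**Gram matrices.** The Gram matrix of the policy and its weighted version are

$$
G=\frac1N\sum_iJ_i^\top J_i,\qquad F=\frac1N\sum_iv_iJ_i^\top J_i.
$$

The nonzero eigenvalues of $G$ are those of the empirical tangent kernel divided by $N$.

**Approximate rank.** Let $\lambda_k$ and $\mathrm{sv}_k$ denote the $k$-th largest eigenvalue and singular value, and $\|\cdot\|_*$ the nuclear norm. Put $\mathrm{head}_k(X)=\sum_{j\le k}\mathrm{sv}_j(X)$ and $\mathrm{tail}_k(X)=\sum_{j>k}\mathrm{sv}_j(X)$. As in [1, 7], for $0<\delta<1$,

$$
\mathrm{srank}^{(\delta)}(X)=\min\{k:\mathrm{head}_k(X)>(1-\delta)\|X\|_*\},
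$$

with the convention $\mathrm{srank}^{(\delta)}(0)=1$. Rescaling all advantages by a common factor does not change $\mathrm{srank}^{(\delta)}(H)$.

## 3 THEORETICAL ANALYSIS

In this section the states and parameters are fixed and arbitrary. The positive constants $c,C$ depend only on $n$ and $K$, and may change between occurrences.

### 3.1 Flattening of the spectrum

The first theorem shows that sampling noise gives $M$ many large singular values, and that no deterministic term can cancel them.

**Theorem 3.1.** *Under the sampling assumption, for every deterministic symmetric matrix $P$ and every $k\le d$,*

$$
\mathbb P\left(\mathrm{sv}_{\lceil ck\rceil}(M+P)\ge c\sqrt{\frac kN}\,\lambda_k(F)\right)\ge c.
$$

*Consequently,*

$$
\mathbb E\|Z\|_*\ge\frac c{\sqrt N}\sum_k\sqrt k\,\lambda_k(F).\tag{3}
$$

**Proof sketch.** We whiten the top $k$ eigendirections of $F$ and redraw a random part of the batch. The old and new matrices have the same law, so it suffices to show that their difference has many large singular values. If samples of small leverage carry much of the trace, we redraw them with probability inversely proportional to leverage and use a fourth-moment estimate. Otherwise we redraw with probability proportional to leverage and construct vectors on which the difference is diagonal. Appendix B gives the proof.

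The factor $\sqrt k$ turns a Gram spectrum $k^{-\alpha}$ into a lower bound $k^{-\alpha+1/2}$. For $1<\alpha\le3/2$, the first sequence is summable and the second is not.

### 3.2 A floor for the Hessian approximate rank

Assume $F\ne0$, and define

$$
\rho=\left(\frac{\sum_k\sqrt k\,\lambda_k(F)}{\operatorname{tr}F}\right)^2,\qquad
\kappa=\frac{\frac1N\sum_iv_i^2\|J_i\|_F^4}{(\operatorname{tr}F)^2}\ge1.
$$

The number $\rho$ is an effective rank of $F$. The number $\kappa$ is bounded whenever the quantities $v_i\|J_i\|_F^2$ are comparable across the batch.

**Theorem 3.2.** *Under the sampling assumption, suppose that each $q_i(a)=\mathbb E[\hat A_i\mid a_i=a]$ is $C^2$ with $\|\nabla^2q_i\|_{\rm op}\le\beta$, and that $\sum_l\|\nabla_\phi^2\mu^{(l)}_\phi(s_i)\|_*\le\Gamma\|J_i\|_F^2$. If*

$$
\frac{\beta\sigma^2}{\min_iv_i}+\Gamma\sigma\le\frac1{\sqrt N},\tag{4}
$$

*then with probability at least $0.9$,*

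$$
\mathrm{srank}^{(\delta)}(H)\ \ge\ c\,(1-\delta)^2\,\frac\rho\kappa\ \ge\ \frac{c\,\delta^2(1-\delta)^2}{\kappa}\,\mathrm{srank}^{(\delta)}(F).
$$

**Proof sketch.** By Gaussian integration by parts, the mean of $M$ is of order $\sigma^2$. Condition (4) therefore lets us replace $\sigma^2H$ by $Z$. The nuclear norm of $Z$ is large by (3), while its Frobenius norm is small by independence. Appendix C gives the proof.

A finite $\Gamma$ exists when every $J_i\neq0$. Moreover, $v_i\ge|\mathbb E[\hat A_i\xi_i]|=\sigma|\mathbb E\nabla q_i(a_i)|$. For bounded $\beta$, condition (4) thus holds at all small $\sigma$ if, at each state, either the advantage noise or the mean action gradient stays bounded away from zero.

### 3.3 Interpretation of the bounds

Under these hypotheses, a small $\sigma$ can give a low Hessian rank only if $F$ already has low rank or $\kappa$ is large.

The Hessian rank can also far exceed that of $F$. Suppose that $F$ has rank $r$ and $\lambda_k(F)\asymp k^{-\alpha}$ for $k\le r$, with $1<\alpha<3/2$. Then $\mathrm{srank}^{(\delta)}(F)$ is bounded in $r$, whereas Theorem 3.2 gives $\mathrm{srank}^{(\delta)}(H)\gtrsim r^{3-2\alpha}/\kappa$.

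## 4 SHARP RATES FOR RELU POLICIES

We now study an example in which matching upper bounds can be proved. Constants in this section depend only on $n$, $D$ and $\delta$. Probabilities are taken over both the weights and the batch.

**Setup.** States are i.i.d. uniform on the sphere $S^D\subset\mathbb R^{D+1}$, and

$$
\mu_\phi(s)=\frac1{\sqrt m}\sum_{j=1}^mu_j\,(w_j\cdot s+b_j)_+ .
$$

We evaluate at i.i.d. uniform $w_j\in S^D$, at $b_j=0$, and at any fixed $u_j\in\{\pm1\}^n$. The trained parameters are either the hidden layer $(w_j,b_j)$ or both layers.

Episodes last one step. The reward is $-\frac12|a-a^*(s)|^2+\omega$, with independent noise $\omega\sim\mathcal N(0,1)$. The target $a^*$ equals the current mean, which models a policy that has converged on its task. Subtracting the exact value function gives

$$
\hat A_i=\omega_i-\tfrac{\sigma^2}2(|\xi_i|^2-n).\tag{5}
$$

Throughout, $0<\sigma\le1$, and $r=\min(N,m)$ exceeds a large constant. The rank of $M$ is at most $\min(nN,d)$, which is of order $r$.

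### 4.1 The spectrum

**Proposition 4.1.** *In this setup, for every $k\le cr$,*

$$
\mathbb E\lambda_k(G)\asymp k^{-1-1/D},\qquad \mathbb E\,\mathrm{sv}_k(Z)\asymp\sqrt{\frac kN}\;k^{-1-1/D}.
$$

**Proof sketch.** The bias coordinates of the Jacobian sample a step kernel with a known harmonic expansion. Together with Theorem 3.1, this gives the lower bounds. The upper bounds come from approximating the Jacobian on a net. Appendix D gives the proof.

Since $F$ is a bounded multiple of $G$ here, Theorem 3.1 is sharp for all these $k$ at once.

### 4.2 The limit of vanishing exploration

**Theorem 4.2.** *In this setup, with either choice of trained layers, there is $\sigma_0=\sigma_0(N,m,n,D,\delta)>0$ such that for each $\sigma\le\sigma_0$, with probability at least $0.9$,*

$$
\begin{aligned}
&\mathrm{srank}^{(\delta)}(H)\le C&&\text{if }D=1,\\
r^{c}\le\ &\mathrm{srank}^{(\delta)}(H)\le r^{1-c}&&\text{if }D=2,\\
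cr\le\ &\mathrm{srank}^{(\delta)}(H)\le Cr&&\text{if }D\ge3.
\end{aligned}
$$

**Proof sketch.** The sum $\sum_{k\le r}k^{-1/2-1/D}$ is bounded for $D=1$, logarithmic for $D=2$, and dominated by indices of order $r$ for $D\ge3$. Appendix E transfers this behavior to $H$.

For $D\ge3$ and $m\ge N$, the bound $nN$ of [1] is therefore attained up to a constant factor.

### 4.3 The threshold for rank inflation

**Theorem 4.3.** *In this setup, let $D\ge3$. Suppose that only the hidden layer is trained, or that both layers are trained and $N\ge m^{1+2/D}$. Put*

$$
\sigma_*^2=\frac{r^{1/2-1/D}}{\sqrt N}.
$$

*For each $\sigma$ in the indicated range, with probability at least $0.9$,*

$$
\mathrm{srank}^{(\delta)}(H)\le C\quad\text{if }C\sigma_*\le\sigma\le1,
\qquad\qquad
\mathrm{srank}^{(\delta)}(H)\ge cr\quad\text{if }\sigma\le c\sigma_*.
$$

**Proof sketch.** Up to a smaller term, $H=-G+Z/\sigma^2$. The first matrix has nuclear norm of order one and bounded approximate rank. The second has nuclear norm of order $\sigma_*^2/\sigma^2$ and approximate rank of order $r$. Appendix E gives the proof.

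Since $\sigma_*^2\le r^{-1/D}$, both ranges are nonempty. With the network and task held fixed, dividing $\sigma$ by a constant takes the rank from bounded to a constant fraction of $\min(nN,d)$.

**Remark 4.4.** In this setup, $G$ and the sum of outer products of per-sample gradients, the proxy used in [7], both have approximate rank at most $C$. This holds for each $\sigma\le1$ with probability at least $0.9$ (Appendix E). For $D\ge3$ and small $\sigma$, they underestimate the Hessian rank by a factor of order $r$.

**Remark 4.5.** Reward noise is not needed for inflation. Remove $\omega$ and shift the target by a unit vector $e$, as after a change of task. If only the hidden layer is trained, Theorem 4.3 holds with $\sigma_*^2$ in place of $\sigma_*$ (Appendix E). For $m\ge N$ the threshold is then $N^{-1/D}$, the typical spacing of the sampled states.

## 5 CONCLUSIONS

The bound of [1] cannot be improved in its dependence on the batch size, and it does not imply that a falling $\sigma$ lowers the Hessian rank. Under the hypotheses of Theorem 4.3, sampling noise raises the rank to its largest possible order. A high batch Hessian rank at small $\sigma$ can therefore reflect noise alone.

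The results do not cover later optimization epochs with active clipping, or dependent samples from one trajectory. The sharp rates are proved at random weights. They also leave open a decrease of the rank to order $N$ in very wide networks with both layers trained.

## A Useful results

Let $\nu(X,t)$ be the number of singular values of $X$ that exceed $t$. Ky Fan's inequalities for sums and products give

$$
\nu(X+Y,t+t')\le\nu(X,t)+\nu(Y,t'),\qquad
\nu(XY,tt')\le\nu(X,t)+\nu(Y,t').\tag{6}
$$

Also, $\nu(X,t)\le\|X\|_F^2/t^2$. By Mirsky's inequality, $\mathrm{head}_k$ and $\mathrm{tail}_k$ are $1$-Lipschitz in the nuclear norm.

Write $W_i=(\hat A_i/v_i)(\xi_i\xi_i^\top-I)$, so that $M=\frac1N\sum_iv_iJ_i^\top W_iJ_i$. By (2) and Cauchy–Schwarz, $\mathbb E\|W_i\|_{\rm op}^2\le C$.

**Lemma A.1.** *Fix the states, the parameters and an orthogonal projection $\Pi$. Then*

$$
\mathbb E\|(I-\Pi)Z(I-\Pi)\|_F^2\le\frac C{N^2}\sum_iv_i^2\|J_i(I-\Pi)\|_F^4,\qquad
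\operatorname{Var}\|Z\|_*\le\frac C{N^2}\sum_iv_i^2\|J_i\|_F^4.
$$

*Proof.* We have $\|B^\top WB\|_F\le\|B^\top WB\|_*\le\|W\|_{\rm op}\|B\|_F^2$. The first bound follows because the summands of $Z$ are independent and centered. The second follows from the Efron–Stein inequality. ∎

**Lemma A.2.** *There are $c_0,T>0$, depending only on $n$ and $K$, with the following property. Let $W_i'$ be an independent copy of $W_i$, and put*

$$
\Omega_i=(W_i-W_i')\,\mathbf 1\{\|W_i\|_{\rm op}\le T,\ \|W_i'\|_{\rm op}\le T\}.
$$

*Then $\mathbb P(|e^\top\Omega_ie|\ge c_0)\ge c_0$ for every unit vector $e$.*

*Proof.* Write $x=e^\top W_ie=A(z^2-1)$, where $A=\hat A_i/v_i$ and $z=e\cdot\xi_i$ is standard normal. The Paley–Zygmund inequality gives $\mathbb P(A^2\ge1/2)\ge1/(4K)$. Choose $t_0\in(0,1]$ with $\mathbb P(|z^2-1|\le t_0)\le1/(8K)$. Then $\mathbb P(|x|\ge t_0/2)\ge1/(8K)$.

For $t\le1$, we have $\mathbb P(|z^2-1|\le t)\ge\gamma t$ with an absolute constant $\gamma>0$, and $\mathbb P(|A|>t^{-1/2})\le Kt^2$. Taking $t=\min\{\gamma/(2K),t_0^2/16\}$ gives $\mathbb P(|x|\le t_0/4)\ge\gamma t/2$.

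Two independent copies of $x$ therefore differ by at least $t_0/4$ with probability at least $\gamma t/(16K)$. By Markov's inequality, truncation at a large $T$ removes at most half of this probability. ∎

## B PROOF OF THEOREM 3.1

**Whitening.** We may assume $\lambda_k(F)>0$. Let the columns of $V$ be the top $k$ orthonormal eigenvectors of $F$, each divided by the square root of its eigenvalue. Put $B_i=\sqrt{v_i/N}\,J_iV$ and $\tau=\sqrt{k/N}$. Then

$$
\sum_iB_i^\top B_i=I_k,\qquad X:=V^\top(M+P)V=V^\top PV+\sum_iB_i^\top W_iB_i,
$$

and $\mathrm{sv}_j(M+P)\ge\lambda_k(F)\,\mathrm{sv}_j(X)$. It suffices to prove

$$
\mathbb E\,\nu(X,c\tau)\ge ck.\tag{7}
$$

Indeed, $\nu(X,c\tau)\le k$, so (7) implies $\mathbb P(\nu(X,c\tau)\ge ck/2)\ge c/2$.

**Resampling.** Let $\varepsilon_i$ be independent Bernoulli variables with means $p_i$, chosen below. Form $\tilde X$ by replacing $W_i$ with $W_i'$ whenever $\varepsilon_i=1$ and both matrices have norm at most $T$. This condition is symmetric in $W_i$ and $W_i'$, so $\tilde X$ has the law of $X$. Moreover,

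$$
Y:=X-\tilde X=\sum_iY_i,\qquad Y_i=\varepsilon_iB_i^\top\Omega_iB_i.
$$

By (6), $\mathbb E\nu(Y,2t)\le2\,\mathbb E\nu(X,t)$. It is thus enough to prove (7) for $Y$.

Define the leverages $\ell_i=\|B_i\|_{\rm op}^2\le1$, and let $f_i$ be a unit vector with $|B_if_i|^2=\ell_i$. Then $\sum_i\ell_i\ge k/n$ and $\sum_i\ell_if_if_i^\top\preceq I$. The indices with $\ell_i<\tau^2/(2n)$ have total leverage at most $k/(2n)$. Hence one of the sets

$$
I_1=\{i:\tau^2/(2n)\le\ell_i\le\tau\},\qquad I_2=\{i:\ell_i>\tau\}
$$

has total leverage at least $k/(4n)$.

**Case 1: this set is $I_1$.** Take $p_i=\tau^2/(2n\ell_i)$ on $I_1$, and $p_i=0$ elsewhere. The $Y_i$ are independent and centered, with $\|Y_i\|_{\rm op}\le2T\tau$, and

$$
\sum_i\mathbb EY_i^2\preceq\sum_i4T^2p_i\ell_iB_i^\top B_i\preceq2T^2\tau^2I.
$$

Since $\|Y_i\|_F\ge|f_i^\top Y_if_i|$, Lemma A.2 gives

$$
\mathbb E\operatorname{tr}Y^2\ge c_0^3\sum_ip_i\ell_i^2\ge\frac{c_0^3\tau^2k}{8n^2}.
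$$

Expanding the fourth power and using $\operatorname{tr}(Y_iY_jY_iY_j)\le\operatorname{tr}(Y_i^2Y_j^2)$, we get

$$
\mathbb E\operatorname{tr}Y^4\le\sum_i\mathbb E\operatorname{tr}Y_i^4+3\operatorname{tr}\Big[\Big(\sum_i\mathbb EY_i^2\Big)^2\Big]\le20T^4\tau^4k.
$$

The Paley–Zygmund inequality, applied to the square of a uniformly chosen eigenvalue of $Y$, yields $\mathbb E\nu(Y,c\tau)\ge ck$.

**Case 2: this set is $I_2$.** The selection step below adapts the random selection used for restricted invertibility in [14]. Take $p_i=\ell_i/(8n)$ on $I_2$, and $p_i=0$ elsewhere. The set $S=\{i:\varepsilon_i=1\}$ satisfies $\mathbb E|S|\ge k/(32n^2)$.

Let $\Pi$ project onto the span of the rows of all $B_j$ with $j\in S$, and define $\Pi_i$ likewise for $S\setminus\{i\}$. Then $\Pi_i\preceq\Pi$, and $\Pi_i$ is independent of $\varepsilon_i$. Therefore

$$
\mathbb E\sum_{i\in S}|\Pi_if_i|^2=\sum_ip_i\,\mathbb E|\Pi_if_i|^2\le\frac1{8n}\mathbb E\sum_i\ell_i|\Pi f_i|^2\le\frac{\mathbb E\operatorname{tr}\Pi}{8n}\le\frac{\mathbb E|S|}8.
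$$

So $S_1=\{i\in S:|\Pi_if_i|\le1/2\}$ has expected size at least $\mathbb E|S|/2$.

For $i\in S_1$, put $y_i=f_i-\Pi_if_i$. These vectors depend only on $S$, and satisfy

$$
|y_i|\le1,\qquad|B_iy_i|^2\ge\ell_i/4>\tau/4,\qquad B_jy_i=0\quad(j\in S\setminus\{i\}).
$$

Thus $y_i^\top Yy_j=0$ for $i\ne j$, and $y_i^\top Yy_i=(B_iy_i)^\top\Omega_i(B_iy_i)$. By Lemma A.2, applied given $S$, the set $S_2=\{i\in S_1:|y_i^\top Yy_i|>c_0\tau/4\}$ has expected size at least $c_0\mathbb E|S_1|\ge ck$.

Let $Q$ have columns $y_i$, $i\in S_2$. The matrix $Q^\top YQ$ is diagonal and $\|Q\|_F^2\le|S_2|$. By (6),

$$
|S_2|=\nu(Q^\top YQ,c_0\tau/4)\le\nu(Y,c_0\tau/16)+2\nu(Q,2)\le\nu(Y,c_0\tau/16)+|S_2|/2.
$$

Taking expectations proves (7).

**Nuclear norm.** With $P=-\mathbb EM$, the first claim gives $\mathbb E\,\mathrm{sv}_{\lceil ck\rceil}(Z)\ge c^2\sqrt{k/N}\,\lambda_k(F)$. Each integer equals $\lceil ck\rceil$ for at most $1+1/c$ values of $k$. Summing over $k$ proves (3). ∎

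## C PROOF OF THEOREM 3.2

Put $u=\sqrt{\kappa/N}\operatorname{tr}F$ and $E=\sigma^2H-Z=\mathbb EM+\sigma R$. Gaussian integration by parts gives

$$
\mathbb E[\hat A_i(\xi_i\xi_i^\top-I)]=\sigma^2\,\mathbb E\nabla^2q_i(a_i).
$$

Also $\mathbb E|\hat A_i\xi_i^{(l)}|\le v_i$. Hence, by (4),

$$
\mathbb E\|E\|_*\le\Big(\frac{\beta\sigma^2}{\min_iv_i}+\Gamma\sigma\Big)\operatorname{tr}F\le u.
$$

Lemma A.1 bounds both $\mathbb E\|Z\|_F^2$ and $\operatorname{Var}\|Z\|_*$ by $Cu^2$. Inequality (3) reads $\mathbb E\|Z\|_*\ge c_1u\sqrt{\rho/\kappa}$. By the Markov and Chebyshev inequalities, with probability at least $0.9$,

$$
\|\sigma^2H\|_F\le C_1u,\qquad\|\sigma^2H\|_*\ge\big(c_1\sqrt{\rho/\kappa}-C_1\big)u.
$$

Since $\mathrm{head}_k(H)\le\sqrt k\,\|H\|_F$, a nonzero $H$ satisfies

$$
\mathrm{srank}^{(\delta)}(H)\ge(1-\delta)^2\|H\|_*^2/\|H\|_F^2.
$$

This proves the first inequality when $c_1\sqrt{\rho/\kappa}\ge2C_1$. In the remaining case it follows from $\mathrm{srank}^{(\delta)}(H)\ge1$, after decreasing $c$.

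For the second inequality, let $k_0=\mathrm{srank}^{(\delta)}(F)$. By minimality, $\sum_{k\ge k_0}\lambda_k(F)\ge\delta\operatorname{tr}F$, so $\rho\ge\delta^2k_0$. ∎

## D PROOF OF PROPOSITION 4.1

By (5), $v_i^2=1+n\sigma^4/2\asymp1$, condition (2) holds with $K=K(n)$, and $\mathbb E[\hat A_i(\xi_i\xi_i^\top-I)]=-\sigma^2I$. Therefore

$$
\sigma^2H=Z-\sigma^2G+\sigma R.\tag{8}
$$

Almost surely no preactivation in the batch vanishes, so all derivatives exist. Let $\chi(s,w)=\mathbf 1\{s\cdot w>0\}$. The blocks of $\sqrt m\,J(s)$ for $b_j$, $w_j$ and, if trained, $u_j$ are

$$
\chi(s,w_j)\,u_j,\qquad\chi(s,w_j)\,u_js^\top,\qquad(w_j\cdot s)_+I_n.\tag{9}
$$

In particular $\|J(s)\|_F^2\le3n$. Both $G$ and $Z$ have rank at most $\min(nN,d)\le Cr$.

**Lemma D.1.** *For every $k\ge1$,*

$$
\mathbb E\,\mathrm{tail}_k(G)\le Ck^{-1/D},\qquad\mathbb E\,\mathrm{sv}_k(Z)\le Ck^{-1/2-1/D}N^{-1/2}.
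$$

*Proof.* We may assume $k\le d$. We first construct a projection $\Pi$ of rank at most $k/4$, depending only on the weights, such that

$$
\mathbb E\|J_i(I-\Pi)\|_F^4\le Ck^{-2/D}.\tag{10}
$$

For $k<4n$, take $\Pi=0$. Otherwise choose $\lfloor k/(4n)\rfloor$ points of $S^D$ with covering radius $h\le Ck^{-1/D}$, and let $\Pi$ project onto the span of the rows of $J$ at these points.

Let $s'$ be the chosen point nearest to $s$. By (9),

$$
\|J(s)(I-\Pi)\|_F^2\le\|J(s)-J(s')\|_F^2\le2n\,(h^2+x/m),
$$

where $x$ counts the $j$ with $\chi(s,w_j)\ne\chi(s',w_j)$. Given $s$, this count is binomial with success probability at most $h$. Hence $\mathbb E(x/m)^2\le h^2+h/m$. Since $k\le d\le Cm$, we have $1/m\le Ck^{-1/D}$, and (10) follows.

The first claim follows from $\mathrm{tail}_k(G)\le\frac1N\sum_i\|J_i(I-\Pi)\|_F^2$. For the second, $Z$ differs from $(I-\Pi)Z(I-\Pi)$ by a matrix of rank at most $k/2$. Thus

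$$
\mathrm{sv}_k(Z)\le\sqrt{2/k}\,\|(I-\Pi)Z(I-\Pi)\|_F,
$$

and Lemma A.1 with (10) finishes the proof. ∎

**Lemma D.2.** *For each $k\le cr$, we have $\lambda_k(G)\ge ck^{-1-1/D}$ with probability at least $0.99$.*

*Proof.* We use the expansion of $\chi$ in orthonormal spherical harmonics,

$$
\chi(s,w)=\sum_lt_l\sum_aY_{l,a}(s)Y_{l,a}(w).
$$

Its coefficients satisfy $|t_l|\asymp l^{-(D+1)/2}$ for odd $l$, and $t_l=0$ for even $l\ge2$ [15, Appendix D]. The number of harmonics of degree $l\ge1$ is of order $l^{D-1}$. By the addition theorem, $\sum_aY_{l,a}(s)^2$ equals this number at every $s$.

Let $L\ge1$ be the least integer for which the number $q$ of harmonics of degree at most $L$ is at least $k$. Then $q\asymp L^D\asymp k$. For a large constant $C_2$, the number $p$ of harmonics of odd degree in $(L,C_2L]$ satisfies $8q\le p\le Cq$.

Collect these $p$ harmonics in a vector $y(s)$, so that $|y(s)|^2=p$. Let $\Lambda$ be the diagonal matrix of their coefficients, and let $t\asymp L^{-(D+1)/2}$ be its least singular value. Let $\chi'$ be $\chi$ with all degrees at most $L$ removed. Then

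$$
\|\Lambda\|_F^2\le\mathbb E\chi'(s,w)^2\le C/L\le Cpt^2.
$$

Consider

$$
B=\frac1{Nm}\sum_{i,j}\chi'(s_i,w_j)\,y(s_i)y(w_j)^\top.
$$

Each summand has mean $\Lambda$. Its conditional mean is $y(s_i)y(s_i)^\top\Lambda$ given $s_i$, and $\Lambda y(w_j)y(w_j)^\top$ given $w_j$. Summands that share neither index are independent. Hence, for $p\le r$,

$$
\mathbb E\|B-\Lambda\|_F^2\le\Big(\frac1N+\frac1m\Big)p\|\Lambda\|_F^2+\frac{p^2\,\mathbb E\chi'^2}{Nm}\le C\,\frac pr\,pt^2.
$$

If $k\le cr$, then $\|B-\Lambda\|_F^2\le pt^2/64$ with probability at least $0.99$. On this event $\nu(B-\Lambda,t/4)\le p/4$. Since $\nu(\Lambda,t/2)=p$, (6) gives $\nu(B,t/4)\ge3p/4$.

Let $\Phi$ and $\Phi'$ have entries $\chi(s_i,w_j)/\sqrt{Nm}$ and $\chi'(s_i,w_j)/\sqrt{Nm}$. Then $B=U^\top\Phi'V$, where $U$ has rows $y(s_i)^\top/\sqrt N$ and $V$ has rows $y(w_j)^\top/\sqrt m$. As $\|U\|_F^2=\|V\|_F^2=p$, each has at most $p/4$ singular values above $2$. By (6), $\nu(\Phi',t/16)\ge p/4$.

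The rank of $\Phi-\Phi'$ is at most $q\le p/8$, so $\nu(\Phi,t/16)\ge p/8\ge k$. By (9), $\Phi$ is, up to column signs, a submatrix of the matrix obtained by stacking the $J_i/\sqrt N$. Therefore $\lambda_k(G)\ge t^2/256\ge ck^{-1-1/D}$. ∎

*Proof of Proposition 4.1.* The upper bounds follow from Lemma D.1, using $\lambda_k(G)\le\frac2k\mathrm{tail}_{\lfloor k/2\rfloor}(G)$ and $\operatorname{tr}G\le3n$. Lemma D.2 gives the lower bound for $G$. For $Z$, let $c$ be the constant of Theorem 3.1. Apply that theorem, given the states and weights, at index $\lceil k/c\rceil$, and then Lemma D.2 at the same index. ∎

## E PROOFS OF THEOREMS 4.2 AND 4.3

Put $\Psi(k)=N^{-1/2}\sum_{j\le k}j^{-1/2-1/D}$.

**Lemma E.1.** *There is $c_2>0$ such that $\|Z\|_*\ge2c_2\Psi(r)$ with probability at least $0.97$.*

*Proof.* Let $D\ge2$. By Lemma D.2 and Markov's inequality, with probability at least $0.98$, the indices $k\le cr$ at which the bound of that lemma fails contribute at most half of $\Psi(cr)$. On this event, (3) shows that the conditional mean of $\|Z\|_*$ is at least $c\Psi(r)$. Its conditional variance is at most $C/N$ by Lemma A.1. Since $\sqrt N\,\Psi(r)\to\infty$ as $r\to\infty$, Chebyshev's inequality proves the claim.

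Let $D=1$, so that $\Psi(r)\asymp N^{-1/2}$. Put $z_i=|J_i^\top\xi_i|^2-\|J_i\|_F^2$. Given the states and weights, the $z_i$ are independent, with

$$
\mathbb Ez_i^4\le C,\qquad\mathbb Ez_i^2=2\|J_iJ_i^\top\|_F^2\ge\tfrac2n\|J_i\|_F^4.
$$

Lemma D.2 gives $\operatorname{tr}G\ge c$ with probability at least $0.99$. By Chebyshev's inequality, $\sum_iz_i^2\ge cN$ with probability at least $0.98$.

Given also the $\xi_i$, the variable $\operatorname{tr}Z$ is Gaussian with variance $N^{-2}\sum_iz_i^2$. On the preceding event, its absolute value is at least $cN^{-1/2}$ with conditional probability at least $0.99$. Finally, $\|Z\|_*\ge|\operatorname{tr}Z|$. ∎

**Lemma E.2.** *If only the hidden layer is trained, then $R=0$. If both layers are trained, then $\mathbb E\|R\|_*\le C\sqrt{m/N}$.*

*Proof.* The mean is locally linear in each layer separately, which proves the first claim. With both layers trained, $R$ is block diagonal over neurons. The only nonzero parts of block $j$ are

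$$
R_j=\frac1{N\sqrt m}\sum_i\hat A_i\,\chi(s_i,w_j)\,\xi_i\,(s_i^\top,1)
$$

and its transpose, so that block has nuclear norm at most $2\sqrt n\,\|R_j\|_F$. By (5), $\mathbb E[\hat A_i\xi_i]=0$, and hence $\mathbb E\|R_j\|_F^2\le C/(Nm)$. Sum over $j$. ∎

*Proof of Theorem 4.2.* Let $\eta=c_2\min(\delta,1-\delta)/500$ and $E=\sigma^2H-Z$. By (8) and Lemma E.2, for all small enough $\sigma$,

$$
\mathbb E\|E\|_*\le\eta\Psi(r).\tag{11}
$$

Lemma D.1 and the rank bound on $Z$ give

$$
\mathbb E\,\mathrm{head}_k(Z)\le C\Psi(k),\qquad\mathbb E\,\mathrm{tail}_k(Z)\le\frac C{\sqrt N}\sum_{k<j\le Cr}j^{-1/2-1/D}.
$$

For large $r$, both $\mathbb E\,\mathrm{head}_{k_-}(Z)$ and $\mathbb E\,\mathrm{tail}_{k_+}(Z)$ are therefore at most $\eta\Psi(r)$ with the following choices.

| | $\sqrt N\,\Psi(r)$, up to constants | $k_-$ | $k_+$ |
|---|---|---|---|
| $D=1$ | $1$ | $0$ | $\lceil C\rceil$ |
| $D=2$ | $\log r$ | $\lceil r^c\rceil$ | $\lfloor r^{1-c}\rfloor$ |
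| $D\ge3$ | $r^{1/2-1/D}$ | $\lceil cr\rceil$ | $\min(nN,d)$ |

Apply Markov's inequality to $\|E\|_*$, $\mathrm{head}_{k_-}(Z)$ and $\mathrm{tail}_{k_+}(Z)$, and use Lemma E.1. With probability at least $0.94$, we have $\|\sigma^2H\|_*\ge c_2\Psi(r)$ and

$$
\max\{\mathrm{head}_{k_-}(\sigma^2H),\ \mathrm{tail}_{k_+}(\sigma^2H)\}\le200\,\eta\Psi(r)<\min(\delta,1-\delta)\,\|\sigma^2H\|_*.
$$

Hence $k_-<\mathrm{srank}^{(\delta)}(H)\le k_+$. ∎

*Proof of Theorem 4.3.* For $D\ge3$, we have $\Psi(r)\asymp\sigma_*^2$. If $N\ge m^{1+2/D}$, then $r=m$ and $\sqrt{m/N}\le m^{-1/D}$, which gives $m/N\le\sigma_*^2$. Under either hypothesis of the theorem, Lemma E.2 thus yields $\mathbb E\|R\|_*\le C\sigma_*$.

Suppose $\sigma\le c\sigma_*$. By (8), $\mathbb E\|E\|_*\le C(\sigma^2+\sigma\sigma_*)$, so (11) holds for small $c$. The preceding proof used the smallness of $\sigma$ only through (11), and it gives $\mathrm{srank}^{(\delta)}(H)\ge cr$.

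Suppose instead $C_3\sigma_*\le\sigma\le1$, with $C_3\ge1$. By (8) and Lemma D.1,

$$
\mathbb E\|H+G\|_*\le C\Big(\frac{\sigma_*^2}{\sigma^2}+\frac{\sigma_*}\sigma\Big)\le\frac C{C_3}.
$$

Use Markov's inequality, Lemma D.1, and Lemma D.2 at index one. For any fixed $k$, with probability at least $0.97$,

$$
\|H\|_*\ge c-C/C_3,\qquad\mathrm{tail}_k(H)\le Ck^{-1/D}+C/C_3.
$$

For large constants $C_3$ and $k$, this gives $\mathrm{tail}_k(H)<\delta\|H\|_*$. ∎

*Proof of Remark 4.4.* The claim for $G$ follows from Lemmas D.1 and D.2 in the same way. The sum of gradient outer products is a multiple of

$$
O=\frac1N\sum_i\hat A_i^2J_i^\top\xi_i\xi_i^\top J_i.
$$

By (10), $\mathbb E\,\mathrm{tail}_k(O)\le Ck^{-1/D}$. Since $\mathbb E[\hat A_i^2\mid\xi_i]\ge1$, the trace of $O$ has conditional mean at least $\operatorname{tr}G$. Its conditional variance is at most $C/N$. Thus $\operatorname{tr}O\ge c$ with probability at least $0.98$, and Markov's inequality for the tail finishes the proof. ∎

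*Proof of Remark 4.5.* After division by $\sigma$, the advantages are $e\cdot\xi_i-\frac\sigma2(|\xi_i|^2-n)$. They satisfy (2) with $v_i\asymp1$, and (8) becomes $\sigma^2H=Z-\sigma G$. For $D\ge3$, Lemmas D.1, D.2 and E.1 use no other property of the advantages. The proof of Theorem 4.3 then applies, comparing $\sigma$ instead of $\sigma^2$ with $\Psi(r)\asymp\sigma_*^2$. ∎
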